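\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ppin}{\mathbb{P}_{\mathrm{in}}^r}
\newcommand{\ppout}{\mathbb{P}_{\mathrm{out}}^r}
\newcommand{\tout}{\tau_{\mathrm{out}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Tomography with one boundary layer]{Inverse problems for random walks
on trees: tomography with one boundary layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 Mathematics Subject Classification. Primary: 60J10, 90B10}

\begin{abstract}
Let $\Lambda$ be a finite rooted tree of radius $R$. Glue a path with known
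transition probabilities to each terminal vertex, and let $X$ be a nondegenerate
nearest neighbor Markov chain on the resulting tree, started at the root. De la
Pe\~na, Gzyl and McDonald recovered $X$ from the joint laws of hitting time and
place for two boundary layers, when the paths end at a common depth and $X$ never
holds. We show that the outer layer alone suffices if $X$ never holds on $\Lambda$
but can hold somewhere on each path. The paths may have any lengths at least $2$,
and for length $2$ only times up to $3R+4$ are used. If $X$ may also hold on
$\Lambda$, one layer suffices for suitably chosen paths of length $4R+2$, and
length of order $R$ is necessary for some trees. Finally, for trees with at most
$n$ vertices and almost every choice of transition probabilities on paths of
length $6n$, the law of the hitting time alone determines both the tree and the
chain.
\end{abstract}

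\maketitle

\section{Introduction}

The operator of a communication network can seldom inspect the routers inside it.
What the operator can do is inject packets at one site, install equipment at the
edge of the network, and record the arrivals there. Network tomography asks what
such records reveal about the interior. Each kind of record has a cost, so one
would also like to know which records are really needed.

De la Pe\~na, Gzyl and McDonald \cite{DGM2} studied the following model. The
network is a finite tree $\Lambda$ with root $r$ and radius $R$. A packet starts
at $r$ and follows a Markov chain $X$ with unknown transition probabilities. The
chain is {\em simple}: it moves to a neighboring vertex at every step. A path with
known transition probabilities, which we call a {\em tail}, is glued to each
terminal vertex, and all tails end at depth $R+2$. Two experiments are then run.
One gives the joint law $\ppout$ of the time and place at which $X$ first reaches
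depth $R+2$. The other gives the corresponding law $\ppin$ for depth $R+1$. The
main theorem of \cite{DGM2} says that the two laws together determine $X$, and its
proof uses times up to $3R+4$. The authors also point out that one layer is in
general not enough.

The tails, however, belong to the experimenter. This suggests a question:
\begin{quote}
Can the tails be chosen so that a single layer of detectors determines every chain
on $\Lambda$? Can one even dispense with knowing which detector was hit?
\end{quote}
Both answers are yes. For the first, it is enough to let the packet pause at one
vertex of each tail. Precise definitions are in section 2.

\begin{theorem}\label{intro1}
Let $\Lambda$ be a given finite rooted tree of radius $R$, with a tail of any
length at least $2$ at each terminal vertex. Let $X$ be a nondegenerate chain which
is simple on $\Lambda$. Suppose that the transition probabilities on the tails are
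known, and that each tail has a nonabsorbing vertex at which $X$ holds with
positive probability. Then $\ppout$ alone determines all transition probabilities
of $X$. If no tail extends beyond depth $R+2$, times up to $3R+4$ suffice.
\end{theorem}

The unknowns and the time bound are those of \cite{DGM2}, and there is no
genericity assumption. The inner layer is gone, and so is the requirement that the
tails end at a common depth. The reconstruction uses only rational operations
(Corollary \ref{algorithm}). The pause cannot be omitted: without it, a segment of
radius $R$ needs a tail of length at least $R$.

We also treat chains with unknown holding probabilities on $\Lambda$ (Theorem
\ref{holding}). For these, two layers suffice with arbitrary known tails, and one
layer suffices with explicit tails of length $4R+2$. On a segment no tail of length
at most $R$ will do. With longer tails, the place of arrival and the shape of the
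tree can be withheld as well.

\begin{theorem}\label{intro2}
Fix $n$ and $k$. For almost every choice of transition probabilities on $k$ tails
of length $6n$, the following holds. Among all rooted trees with at most $n$
vertices and $k$ terminal vertices carrying these tails, and all nondegenerate
chains on them, the law of the first hitting time of the outer layer determines the
tree and the chain.
\end{theorem}

For $k=1$ the length cannot be reduced below $n$. One may instead use the simple
symmetric walk on tails of explicit lengths less than $21nk^2$, and that version
extends to a class of graphs with cycles (Corollary \ref{cycles}). The data of
\cite{DGM2} do not in general determine the tree. All our results concern exact
laws; we prove no stability estimates.

The theorem of \cite{DGM2} extends one for intervals in \cite{DGM1}. Since then,
Bl{\aa}sten, Isozaki, Lassas and Lu \cite{BILL} have recovered both the graph and
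the walk, for a class of graphs containing all trees, from the passage time laws
between all pairs of boundary vertices. Corollary \ref{cycles} builds on their
theorem and, by adding tails, replaces these $k^2$ laws with one. Related problems
include generic local identifiability of compartmental tree models \cite{BGMSS},
and identification of Walsh diffusions from exit laws at a continuum of radii
\cite{T}.

Several of our tools have precedents. For a segment with one pause at its end,
Theorem \ref{intro1} comes down to the uniqueness statement in a result of Holtz
\cite[Corollary 2]{Hol}, whose proof compares a characteristic polynomial at
$\lambda$ and $-\lambda$; see also \cite{BP} on damped strings. We combine this
reflection with a recursion from the boundary inward, in the spirit of \cite{DGM2}
and \cite{AK}. The recursion is ordered so that it works when the detectors lie at
different depths. Theorem \ref{holding}(b) is a tree analogue of Hochstadt's
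theorem on Jacobi matrices with mixed data \cite{Hoc,GS}. The difficulty there is
that different branches can share eigenvalues, an obstruction familiar from
\cite{MT}. The dimension count behind Theorem \ref{intro2} is of the kind used by
Sontag \cite{S}, and the idea of encoding many measurements in one appears for wave
equations in \cite{HLO}.

\section{Background and Notation}

Let $\Lambda=(V,E)$ be a finite tree with root $r$ and at least two vertices. Put
$|x|=\dist(r,x)$ and $R=\max_{x\in V}|x|$. We write $x\le y$ if $x$ lies on the
path from $r$ to $y$, and we use the words parent, child and sibling accordingly. A
vertex is {\em terminal} if it has no children. The {\em $R$-segment} is the path
on $\{0,\dots,R\}$ rooted at $0$.

\begin{definition}
An {\em augmentation} $\Lambda'$ of $\Lambda$ is obtained by attaching to each
terminal vertex $u$ a path $u,u_1,\dots,u_{l_u}$ with $l_u\ge2$. The new vertices
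form the {\em tail} at $u$, of {\em length} $l_u$. The vertices $u_{l_u}$ form the
{\em outer layer}, and the vertices $u_{l_u-1}$ form the {\em inner layer}. We
write $R'$ for the radius of $\Lambda'$.
\end{definition}

The $2$-spherical augmentation of \cite{DGM2} is the case $l_u=R+2-|u|$, for which
$R'=R+2$. (In \cite{DGM2} a root of degree one also receives a tail. To cover that
case, regard the first vertex of this tail as part of $\Lambda$.)

\begin{definition}
A {\em nondegenerate chain} on $\Lambda'$ is a Markov chain $X$, started at $r$ and
absorbed at the outer layer, whose transition matrix $P$ has the following form.
From each remaining ({\em transient}) vertex $x$ it moves to each neighbor with
positive probability, it holds with probability $h_x=P(x,x)\ge0$, and it makes no
other move. A transient vertex $x$ is {\em lazy} if $h_x>0$. The chain is {\em
simple} on a set if that set has no lazy vertex.
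\end{definition}

We write $W$ for the rows of $P$ at the tail vertices. These rows are always
known. The rows at all vertices of $\Lambda$, including the terminal ones, are
unknown. Let $\tout$ be the first hitting time of the outer layer, and put
\[
\ppout(t,v)=\prob^r(\tout=t,\ X_{\tout}=v).
\]
Define $\ppin$ in the same way for the inner layer. Our main theorem, which
contains Theorem \ref{intro1}, is the following.

\begin{theorem}\label{main}
Let $\Lambda'$ be a given augmentation of $\Lambda$, and let $X$ be a nondegenerate
chain which is simple on $\Lambda$ and has a lazy vertex in every tail. Then $P$ is
determined by $W$ and the values $\ppout(t,v)$ with $t\le 3R'-2$.
\end{theorem}

To treat holding on $\Lambda$ we need one more notion. Call $W$ {\em separated} if
there are pairwise disjoint real intervals $I_u$ such that $I_u$ contains the
eigenvalues of the restriction of $P$ to $\{u_1,\dots,u_{l_u-1}\}$. For an example,
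number the tails $1,\dots,k$. On tail $j$, hold with probability $j/(2k)$, step
toward the root with probability $1/(100k^2)$, and otherwise step outward. The
eigenvalues then lie within $1/(5k)$ of $j/(2k)$, so $W$ is separated whatever the
lengths.

\begin{theorem}\label{holding}
Let $\Lambda'$ be a given augmentation of $\Lambda$, and let $X$ be any
nondegenerate chain on it.
\begin{itemize}
\item[(a)] $P$ is determined by $W$ and the values of $\ppin$ and $\ppout$ at times
$t\le3R'-2$.
\item[(b)] If $W$ is separated and every tail has length at least $4R+2$, then $P$
is determined by $W$ and $\ppout$.
\end{itemize}
\end{theorem}

Part (a) contains the main theorem of \cite{DGM2} together with its time bound.

For the last theorem, write $j-1=\sum_i\epsilon_i2^i$ in binary and put
$d_j=\sum_i\epsilon_i4^i$. This is the Moser--de Bruijn sequence. We have
$d_j\le(j-1)^2$, and the base $4$ digits of $2d_i+d_j$ determine the pair $(i,j)$.
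Set
\begin{equation}\label{lengths}
l_j=7n(2k^2+d_j),\qquad 1\le j\le k .
\end{equation}

\begin{theorem}\label{time}
Fix $n$, $k$, and $k$ numbered tails of one of the following kinds.
\begin{itemize}
\item[(a)] The tails have the lengths \eqref{lengths} and carry the simple
symmetric walk.
\item[(b)] The tails have a common length $l\ge6n$, all their transient vertices
are lazy, and $W$ avoids a certain Lebesgue null set depending only on $n,k,l$.
\end{itemize}
Consider all rooted trees with at most $n$ vertices and $k$ numbered terminal
vertices, and all nondegenerate chains on them with these tails. Then the law of
$\tout$ determines the tree, up to isomorphism preserving the root and the
numbering, and it determines $P$. In case (a), times $t\le63nk^2$ suffice.
\end{theorem}

The pair $(\ppin,\ppout)$ for identical tails of length $2$ need not determine the
tree. Compare a root with two children, each having two children, and a root with
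four children, each having one child. In both trees let the probability of stepping
toward the root be the same function of depth, and split the remaining probability
equally among the children. The processes $|X|$ have the same law, and by symmetry
the hitting place is uniform and independent of the hitting time.

The next result shows the limits of what one layer can do. It is proved in
section 4.

\begin{proposition}\label{lower}
Let $\Lambda$ be the $R$-segment, with any known tail of length $l$.
\begin{itemize}
\item[(a)] If the tail has no lazy vertex and $l<R$, there are two distinct simple
nondegenerate chains with the same $\ppout$.
\item[(b)] If $l\le R$, there are two distinct nondegenerate chains with the same
$\ppout$.
\end{itemize}
\end{proposition}

Before turning to the proofs we show how a pause helps in the case of a star. Let
$R=1$, and let every tail have length $2$. Fix a terminal vertex $u$, and suppose
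that from $u_1$ the chain steps back, holds, or steps forward with positive
probabilities $q,h,p$. Put $s=P(u,u_1)$, $A=\sum_{u'}P(r,u')P(u',r)$ and
$f_t=\ppout(t,u_2)$. Listing paths gives
\[
f_3=P(r,u)sp,\qquad f_5=f_3(h^2+sq+A),\qquad f_6=f_3(h^3+2hsq+hA).
\]
A path which backtracks from $u_1$ has two chances to pause, while a path which
returns to $r$ has only one. This separates $s$ from $A$:
\[
s=\frac{f_6-hf_5}{hqf_3},\qquad P(r,u)=\frac{f_3}{sp},\qquad P(u,r)=1-s.
\]

\section{Proof of Theorem \ref{main}}

For a transient vertex $x$, let $P_x$ be the restriction of $P$ to the transient
vertices $y\ge x$, and put
\[
\chi_x(\lambda)=\det(\lambda-P_x),\qquad
m_x(\lambda)=(\lambda-P_x)^{-1}(x,x)=\sum_{t\ge0}P_x^t(x,x)\lambda^{-t-1}.
\]
For a child $c$ of $x$ put $a_c=P(x,c)P(c,x)$. Let $\pi_x$ be the product of the
transition probabilities along the path from $r$ to $x$, so that $\pi_r=1$ and
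$\pi_c=\pi_xP(x,c)$. All expansions in this section are at $\lambda=\infty$. We
begin with some standard identities.

\begin{lemma}\label{product}
For transient $x$, with $c$ ranging over the transient children of $x$,
\begin{equation}\label{rec}
\frac1{m_x}=\lambda-h_x-\sum_ca_cm_c ,
\end{equation}
and $\chi_x=m_x^{-1}\prod_c\chi_c$. For $v$ in the outer layer,
\begin{equation}\label{prod}
F_v(\lambda):=\sum_t\ppout(t,v)\lambda^{-t}=\pi_v\prod_{x<v}m_x(\lambda).
\end{equation}
These formulas remain valid for tails of length $1$.
\end{lemma}

\begin{proof}
Deleting $x$ from $P_x$ leaves the direct sum of the $P_c$. The first two
identities are therefore the Schur complement formula and Cramer's rule. For
\eqref{prod}, cut a path from $r$ to $v$ one step after its last visit to each
$x<v$. The piece belonging to $x$ is an arbitrary loop at $x$ through transient
vertices $y\ge x$, followed by the step to the child $c\le v$. The generating
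function of such pieces is $m_xP(x,c)$.
\end{proof}

The main step shows that two different boundary conditions for the recursion
\eqref{rec} determine its coefficients. The conditions need not come from Markov
chains. Put $N=2R'-2$.

\begin{lemma}\label{key}
Let $X$ be a nondegenerate chain on $\Lambda'$. For each terminal vertex $u$ of
$\Lambda$, let $m^\pm_{u_1}=O(\lambda^{-1})$ be two known rational functions such
that
\begin{equation}\label{gap}
m^+_{u_1}-m^-_{u_1}\sim\kappa\lambda^{-e(u_1)},\qquad
\kappa>0,\quad 1\le e(u_1)\le2(l_u-1),
\end{equation}
where $\kappa$ may depend on $u$. Define $m_x^\pm$ for $x\in V$ by \eqref{rec}, and
put
\[
H^\pm_{x,u}=\prod_{x\le y\le u}\lambda m^\pm_y=1+O(\lambda^{-1}).
\]
Then $P$ is determined by $W$, the numbers $\pi_{u_1}$, and the series
$H^\pm_{r,u}$ modulo $\lambda^{-N-1}$.
\end{lemma}

\begin{proof}
Put $\Delta_x=m_x^+-m_x^-$. For $x\in V$, subtracting the two versions of
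\eqref{rec} gives $\Delta_x=m_x^+m_x^-\sum_ca_c\Delta_c$. Define
$e(x)=2+\min_ce(c)$; these integers are known. The leading coefficients in
\eqref{gap} and the $a_c$ are positive, so there is no cancellation, and $\Delta_x$
is asymptotic to a positive multiple of $\lambda^{-e(x)}$. Hence
\begin{equation}\label{ratio}
\frac{m_x^+}{m_x^-}=1+m_x^+\sum_ca_c\Delta_c=1+O(\lambda^{1-e(x)}).
\end{equation}
Induction from \eqref{gap} also gives $e(x)\le2(R'-|x|)$, so $e(x)\le N$ for
$x\ne r$.

Call $x\in V$ {\em ready} if $H^\pm_{x,u}$ is known modulo $\lambda^{-N-1}$ for all
terminal $u\ge x$. Call a vertex $x$ {\em solved} if the rows of $P$ at all
$y\ge x$ are known. If $x\in V$ is solved, then $m_x^\pm$ and all $H^\pm_{x,u}$ are
known exactly. The root is ready. We prove that every ready vertex is solved, by
induction on the number of its descendants.

Let $x$ be ready. Choose a descending path $x=y_0,y_1,\dots,y_d=u,\ y_{d+1}=u_1$
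along which $e$ drops by exactly $2$ at each step. The vertex $y_{d+1}$ is solved.
Suppose that $y_{i+1}$ is solved. We show that $y=y_i$ is solved.

Let $c\ne y_{i+1}$ be a child of $y$, and let $u'\ge c$ be terminal. Then
\[
H^\pm_{c,u'}=H^\pm_{x,u'}\,H^\pm_{y_{i+1},u}\big/H^\pm_{x,u}.
\]
So $c$ is ready, and it is solved by the induction hypothesis. Thus every child $c$
of $y$ is solved. Dividing a suitable $\pi_{u'_1}$ by the known transition
probabilities between $c$ and $u'_1$, we obtain $\pi_c$ for every such child. If
$y=r$, then $P(r,c)=\pi_c$ and $h_r=1-\sum_c\pi_c$, and we are done.

Suppose $y\neq r$, and put $e=e(y)$. The function
\[
\Theta=\sum_c\pi_cP(c,y)\Delta_c=\pi_y\sum_ca_c\Delta_c
\]
is known, and it is asymptotic to a positive multiple of $\lambda^{2-e}$. The
products $\prod_{j\le i}\lambda m^\pm_{y_j}=H^\pm_{x,u}/H^\pm_{y_{i+1},u}$ are known
modulo $\lambda^{-N-1}$, where the denominator is $1$ if $i=d$. Now
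$e(y_j)\ge e+2$ for $j<i$, and
$m_y^+=\lambda^{-1}+h_y\lambda^{-2}+O(\lambda^{-3})$. So \eqref{ratio} gives
\begin{equation}\label{read}
\prod_{j\le i}\frac{m^+_{y_j}}{m^-_{y_j}}
=1+\frac1{\pi_y}\bigl(\lambda^{-1}+h_y\lambda^{-2}\bigr)\Theta+O(\lambda^{-e-1}).
\end{equation}
Since $e\le N$, the coefficients of $\lambda^{1-e}$ and $\lambda^{-e}$ on the left
are known. The first gives $\pi_y$, and the second then gives $h_y$. Finally
$P(y,c)=\pi_c/\pi_y$ for each child $c$, and the remaining probability belongs to
the step from $y$ to its parent. Thus $y$ is solved. Taking $i=d,\dots,0$ solves
$x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For every transient $y$ put $m_y^+(\lambda)=m_y(\lambda)$ and
$m^-_y(\lambda)=-m_y(-\lambda)$. By \eqref{rec},
\[
\frac1{m_y^\pm}=\lambda\mp h_y-\sum_ca_cm_c^\pm .
\]
On $\Lambda$ we have $h_y=0$, so both families satisfy \eqref{rec} there. On a
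tail, $\Delta_y=m_y^+-m_y^-$ satisfies
\[
\Delta_y=m_y^+m_y^-\Bigl(2h_y+\sum_ca_c\Delta_c\Bigr).
\]
Let $u_i$ be the first lazy vertex of the tail at $u$. Then
$\Delta_{u_i}\sim2h_{u_i}\lambda^{-2}$. Moving back to $u_1$, we obtain \eqref{gap}
with $e(u_1)=2i\le2(l_u-1)$.

Let $v=u_{l_u}$. Since $|v|+N\le3R'-2$, the data give $\lambda^{|v|}F_v$ modulo
$\lambda^{-N-1}$. Dividing \eqref{prod} by the known factors belonging to the tail,
we get $\pi_{u_1}H^+_{r,u}$ to the same order. Its constant term is $\pi_{u_1}$.
Moreover $H^-_{r,u}(\lambda)=H^+_{r,u}(-\lambda)$. Lemma \ref{key} now applies.
\end{proof}

\begin{corollary}\label{algorithm}
In the setting of Theorem \ref{main}, each entry of $P$ is a rational function of
the values $\ppout(t,v)$ with $t\le3R'-2$. The function depends only on $\Lambda'$
and $W$. Substituting the empirical frequencies from independent runs of $X$ gives
a strongly consistent estimator of $P$.
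\end{corollary}

\begin{proof}
The choices made in Lemma \ref{key} depend only on $\Lambda'$ and the integers
$e(u_1)$. The procedure then consists of finitely many arithmetic operations, and
each divisor is nonzero at the true data. The result is therefore continuous at the
true data, and the strong law of large numbers applies.
\end{proof}

\section{Proof of Theorem \ref{holding}}

\begin{proof}[Proof of Theorem \ref{holding}(a)]
Let $m_y^+=m_y$. Let $m_y^-$ be the corresponding function for the chain absorbed
at the inner layer, with $m^-_y=0$ on that layer. Both families satisfy \eqref{rec}
at all vertices preceding the inner layer. On the inner layer
$m_y^+-m_y^-\sim\lambda^{-1}$, so \eqref{gap} holds with $e(u_1)=2l_u-3$. As in the
preceding proof, \eqref{prod} applied to the two chains gives $\pi_{u_1}$ and
$H^\pm_{r,u}$ modulo $\lambda^{-N-1}$. Apply Lemma \ref{key}.
\end{proof}

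For part (b) there is no second boundary condition, and we count poles instead.
Assume that $W$ is separated and that $L_u:=l_u-1\ge4R+1$ for all $u$. For $x\in V$,
let $k_x$ be the number of terminal vertices $u\ge x$, and let $J_x$ be the union of
their intervals $I_u$.

Each $P_x$ is conjugate to a symmetric matrix by a positive diagonal matrix. Hence
$m_x=\sum_i\kappa_i/(\lambda-\lambda_i)$, where $\kappa_i>0$ and the $\lambda_i$
are real eigenvalues of $P_x$. We use the following elementary fact.
\begin{itemize}
\item[$(*)$] A function $\lambda-h-\sum_i\kappa_i/(\lambda-\lambda_i)$ with all
$\kappa_i>0$ increases from $-\infty$ to $+\infty$ between consecutive poles. So if
it has $\nu$ poles in an interval, it has at least $\nu-1$ zeros there.
\end{itemize}

\begin{lemma}\label{bands}
If $u\ge x$ is terminal, then $m_x$ has at least $L_u-\dist(x,u)-1$ poles in $I_u$.
If $x\in V\setminus\{r\}$, then $P_x$ has at most $2Rk_x$ eigenvalues outside $J_x$.
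\end{lemma}

\begin{proof}
The matrix $P_{u_1}$ is tridiagonal with positive off-diagonal entries, so
$m_{u_1}$ has $L_u$ distinct poles, all in $I_u$. In \eqref{rec}, poles coming from
different children cannot cancel, because their residues have the same sign. By
$(*)$, each step toward the root loses at most one pole in $I_u$. This proves the
first claim.

If $x\ne r$, each path from $x$ to a terminal vertex has at most $R$ vertices. Thus
$P_x$ has size at most $\sum_{u\ge x}(L_u+R)$, and it has at least
$\sum_{u\ge x}(L_u-R)$ eigenvalues in $J_x$.
\end{proof}

Let $P$ and $\tilde P$ be nondegenerate chains with the same $W$ and the same
$\ppout$. By \eqref{prod}, $\pi_v=\tilde\pi_v$ for $v$ in the outer layer, and
$\prod_{y\le u}m_y=\prod_{y\le u}\tilde m_y$ for each terminal $u$. For $x\in V$ and
terminal $u\ge x$ put
\[
\rho_x=\prod_{x\le y\le u}\frac{m_y}{\tilde m_y}=\prod_{y<x}\frac{\tilde m_y}{m_y}.
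\]
The second expression shows that $\rho_x$ does not depend on $u$, that siblings
have the same $\rho$, and that $\rho_r=1$. Call $x$ {\em matched} if $P$ and
$\tilde P$ have the same rows at all $y\ge x$. If $x\in V$ is matched, then
$\rho_x=1$.

Call $x\in V$ a {\em head} if it is the root or has a sibling. Its {\em stem} is
the descending path $x=x_1,\dots,x_j$ which ends at the first vertex that is
terminal in $\Lambda$ or has at least two children.

\begin{lemma}\label{stem}
Let $x$ be an unmatched head such that all children of $x_j$ are matched. Then
$\rho_x=\tilde\chi_x/\chi_x$, and $\rho_x$ has a pole. If $x\ne r$, then $\rho_x$
has more than $2Rk_x$ distinct poles in $J_x$.
\end{lemma}

\begin{proof}
For each child $c$ of $x_j$ we have $\pi_c=\tilde\pi_c$, since $c$ is matched.
Hence $\tilde P(x_j,c)=\gamma P(x_j,c)$, where $\gamma=\pi_{x_j}/\tilde\pi_{x_j}$.
Put $\mu=\sum_ca_cm_c$; the corresponding sum for $\tilde P$ is $\gamma\mu$.

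Let $A$ and $B$ be the characteristic polynomials of $P$ restricted to
$\{x_1,\dots,x_j\}$ and to $\{x_1,\dots,x_{j-1}\}$. They are monic and coprime, of
degrees $j$ and $j-1$. Eliminating the descendants of $x_j$ gives
$\chi_x=(A-B\mu)\prod_c\chi_c$. By Lemma \ref{product}, it follows that
$\prod_im_{x_i}=1/(A-B\mu)$. Therefore
\begin{equation}\label{rho}
\rho_x=\frac{\tilde A-\gamma\tilde B\mu}{A-B\mu}=\frac{\tilde\chi_x}{\chi_x}.
\end{equation}

The polynomial $\Omega=\tilde AB-\gamma A\tilde B$ has degree at most $2j-1$. We
claim that it is not zero. If it were, then $\gamma=1$ and
$A/B=\tilde A/\tilde B$. The continued fraction
\[
\frac AB=\lambda-h_{x_j}-\cfrac{a_{x_j}}{\lambda-h_{x_{j-1}}-\cdots}
\]
determines $h_{x_1},\dots,h_{x_j}$ and $a_{x_2},\dots,a_{x_j}$, so these would be
the same for both chains. Since $\gamma=1$ and rows sum to $1$, the rows at $x_j$
would agree. Then $P(x_{j-1},x_j)=a_{x_j}/P(x_j,x_{j-1})$ would agree, hence so
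would the rows at $x_{j-1}$, and so on up the stem. Thus $x$ would be matched,
contrary to assumption.

The function $A/B-\mu$ has the form in $(*)$. Its poles are the zeros of $B$
together with the poles of $\mu$. Let $u\ge x$ be terminal. By Lemma \ref{bands}
(or directly, if $x_j=u$), $\mu$ has at least $L_u-\dist(x_j,u)$ poles in $I_u$. Put
$R_x=R-|x|+1$, so that $j+\dist(x_j,u)\le R_x$. Then $A/B-\mu$ has at least
$L_u-R_x+j-1$ zeros in $I_u$.

At each of these zeros, $B\ne0$ and $\mu$ is finite. The first denominator in
\eqref{rho} vanishes there, and its numerator equals $\Omega/B$. So all but at most
$2j-1$ of the zeros are poles of $\rho_x$. The number of poles in $J_x$ is thus at
least
\[
\sum_{u\ge x}(L_u-R_x+j-1)-(2j-1)\ \ge\ \sum_{u\ge x}(L_u-R_x)-j
\ \ge\ k_x(4R+1-2R_x).
\]
This is positive because $R_x\le R+1$ and $R\ge1$. If $x\ne r$, then $R_x\le R$, and
it exceeds $2Rk_x$.
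\end{proof}

\begin{proof}[Proof of Theorem \ref{holding}(b)]
Suppose $P\ne\tilde P$. Then the root is unmatched, so we may choose an unmatched
head $x_0$ of greatest depth. For every head at that depth, the children of the
last vertex of its stem are deeper heads or tail vertices, and so they are matched.
By Lemma \ref{stem}, $\rho_{x_0}$ has a pole. Hence $x_0\ne r$. The siblings of
$x_0$ have the same $\rho\neq1$, so none of them is matched, and Lemma \ref{stem}
applies to each.

Among $x_0$ and its siblings choose $x$ with $k_x$ largest, and let $x'$ be another
of them. The function $\rho_x=\rho_{x'}=\tilde\chi_{x'}/\chi_{x'}$ has more than
$2Rk_x\ge2Rk_{x'}$ poles in $J_x$. These are eigenvalues of $P_{x'}$, and $J_x$ is
disjoint from $J_{x'}$. This contradicts Lemma \ref{bands}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
There is one outer vertex $v$. Lemma \ref{product} gives $F_v=\pi_v/\chi_r$, and
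$F_v(1)=1$. So $\ppout$ is determined by the monic polynomial $\chi_r$, of degree
$R+l$. The chains for which every vertex of $\Lambda$ is lazy form an open subset of
$\R^{2R+1}$. If $l\le R$, invariance of domain shows that this set has no
continuous injection into $\R^{R+l}$. This proves (b).

In case (a), the simple chains form an open subset of $\R^R$. The polynomial
$\chi_r$ is even or odd, so it has only $\lfloor(R+l)/2\rfloor<R$ free
coefficients. The same argument applies.
\end{proof}

\section{Proof of Theorem \ref{time}}

The first part of the argument does not use the tree structure. A {\em network} is
a set $V$ of at most $n$ states, with a root $r$ and distinct {\em ports}
$b_1,\dots,b_k$, to which the tails are attached. The chain moves within $V$
according to a substochastic matrix $Q$. Its only other move from $V$ is from $b_j$
to the first vertex of tail $j$, with probability $\varepsilon_j>0$. We assume that
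each port can be reached from $r$. The {\em response} of the network is the pair
$(\eta,S)$, a row vector and a matrix, given by
\[
\eta_j=\varepsilon_j(\lambda-Q)^{-1}(r,b_j),\qquad
S_{ij}=\varepsilon_j(\lambda-Q)^{-1}(b_i,b_j).
\]
These are generating functions, in $\lambda^{-1}$, for the first entrance to the
tails from $r$ and from $b_i$. They do not depend on the tails.

For the chain started at the first vertex of tail $j$, let $\alpha_j$ be the
generating function for reaching $b_j$ before the outer layer. Let $\beta_j$ be the
one for reaching the outer layer before $b_j$. Put $\alpha=\diag(\alpha_j)$, and let
$\beta$ be the column vector $(\beta_j)$. Splitting a path at its successive
entrances to the tails gives
\begin{equation}\label{total}
F(\lambda):=\sum_t\prob^r(\tout=t)\lambda^{-t}=\eta(I-\alpha S)^{-1}\beta .
\end{equation}
The term $[\eta(I-\alpha S)^{-1}]_j\beta_j$ is the contribution of absorption in
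tail $j$.

\begin{lemma}\label{response}
For a nondegenerate chain on a tree, with the terminal vertices as ports, the
response determines the tree and the rows of $P$ at its vertices.
\end{lemma}

\begin{proof}
The orders of vanishing of $\eta_j$ and $S_{ij}$ at infinity are $|b_j|+1$ and
$\dist(b_i,b_j)+1$. The paths from $r$ to $b_i$ and to $b_j$ coincide exactly up to
depth $\frac12(|b_i|+|b_j|-\dist(b_i,b_j))$, and these paths cover $\Lambda$. So the
tree is determined. Now attach tails of length $2$ carrying the simple symmetric
walk. For this augmentation $\eta$ gives $\ppin$, and the terms of \eqref{total}
give $\ppout$. Apply Theorem \ref{holding}(a).
\end{proof}

\begin{lemma}\label{multiplex}
Suppose that the tails have the lengths \eqref{lengths} and carry the simple
symmetric walk. If two networks have the same values $\prob^r(\tout=t)$ for
$t\le63nk^2$, then they have the same response.
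\end{lemma}

\begin{proof}
Put $\lambda=(\zeta+\zeta^{-1})/2$ and $\delta=\zeta^{-1}-\zeta$, and expand at
$\zeta=0$. Orders of vanishing in $\zeta$ and in $\lambda^{-1}$ are the same. Let
$Z=\diag(\zeta^{l_j})$, and let $\mathbf 1$ be the column of ones. The gambler's
ruin formulas read
\[
\alpha=\zeta I-\delta Z^2(I-Z^2)^{-1},\qquad\beta=\delta(I-Z^2)^{-1}Z\mathbf 1 .
\]
Define
\[
T=\delta\,\eta(I-\zeta S)^{-1},\qquad\Gamma=I-\delta S(I-\zeta S)^{-1}.
\]
The pair $(T,\Gamma)$ determines $(\eta,S)$. We have
$(I-Z^2)(I-\alpha S)=(I-Z^2\Gamma)(I-\zeta S)$, so \eqref{total} becomes
\begin{equation}\label{echo}
F=T(I-Z^2\Gamma)^{-1}Z\mathbf 1 .
\end{equation}

Let $\mathcal E$ be the diagonal matrix on $V$ with entry $\varepsilon_j$ at $b_j$
and $0$ elsewhere. By the resolvent identity, $T_j=\varepsilon_jG(r,b_j)$ and
$(I-\Gamma)_{ij}=\varepsilon_jG(b_i,b_j)$, where
\[
G=\delta(\lambda-Q-\zeta\mathcal E)^{-1}
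=2(1-\zeta^2)\bigl((1+\zeta^2)I-2\zeta Q-2\zeta^2\mathcal E\bigr)^{-1}.
\]
So every entry of $T$ and $\Gamma$ is a ratio of polynomials in $\zeta$ of degree at
most $2n$, with denominator equal to $1$ at $\zeta=0$. A nonzero difference of two
such functions vanishes to order at most $4n$. Since $b_i$ can be reached from $r$,
the entry $T_i$ is nonzero, and it vanishes to order at most $2n$.

As $14nk^2\le l_j\le21nk^2-7n$, formula \eqref{echo} gives
\[
F=\sum_jT_j\zeta^{l_j}+\sum_{i,j}T_i\Gamma_{ij}\zeta^{2l_i+l_j}+O(\zeta^{70nk^2}).
\]
The $k+k^2$ displayed exponents are distinct multiples of $7n$, and those in the
first sum are smaller than those in the second.

Suppose that two networks have different responses. If $T\ne\tilde T$, take the
least $l_j$ with $T_j\ne\tilde T_j$. The corresponding term of $F-\tilde F$ has order
at most $l_j+4n$, and every other term has order at least $l_j+7n$. If $T=\tilde T$,
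take the least $2l_i+l_j$ with $\Gamma_{ij}\ne\tilde\Gamma_{ij}$. The corresponding
term has order at most $2l_i+l_j+6n$, and every other term has order at least
$2l_i+l_j+7n$. In both cases $F-\tilde F$ has order less than $63nk^2$, contrary to
the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{time}]
Case (a) follows from Lemmas \ref{multiplex} and \ref{response}.

For case (b) we use three standard facts about semialgebraic sets and maps
\cite{BCR}. Maps do not increase dimension. Injective maps preserve it. A set which
maps to a set of dimension $p$, with fibers of dimension at most $q$, has dimension
at most $p+q$.

Put $L=l-1$. The admissible $W$ form an open semialgebraic subset of $\R^{2kL}$.
Consider the tail at $u=b_j$, and let $\pi$ be the product of its forward
probabilities from $u_1$ to $u_l$. As in Lemma \ref{product},
$\alpha_j=P(u_1,u)m_{u_1}$ and $\beta_j=\pi/\chi_{u_1}$. Thus $f_j=1/\beta_j$ and
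$g_j=\alpha_j/\beta_j$ are polynomials of degrees $L$ and $L-1$. They satisfy
$f_j(1)=1+g_j(1)$, because $\alpha_j(1)+\beta_j(1)=1$. So they are determined by the
values of $\alpha_j$ and $\beta_j$ at any $L$ distinct points
$\lambda_1,\dots,\lambda_L>1$. In turn, $\alpha_j=g_j/f_j$ determines $P(u_1,u)$ and
$m_{u_1}$. Then \eqref{rec} and the row sums determine the rows at $u_1,u_2,\dots$
successively. Therefore the semialgebraic map
\begin{equation}\label{sample}
W\longmapsto\bigl(\alpha(\lambda_s),\beta(\lambda_s)\bigr)_{s=1}^L\in(\R^{2k})^L
\end{equation}
is injective.

Choose one tree from each of the finitely many isomorphism classes in the theorem.
Let $\theta$ denote one of these trees together with the rows at its vertices. The
set of all $\theta$ is semialgebraic, of dimension at most $2(n-1)+k\le3n-3$.

Fix $\theta\ne\tilde\theta$. By Lemma \ref{response} their responses are different
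rational functions, so we can choose $\lambda_1,\dots,\lambda_L>1$ at each of which
they differ. At $\lambda=\lambda_s$, regard the difference of the two expressions
\eqref{total} as a rational function of $2k$ independent variables
$\alpha_i,\beta_j$. Its expansion at $\alpha=0$ begins
\[
\sum_j(\eta_j-\tilde\eta_j)\beta_j
+\sum_{i,j}(\eta_iS_{ij}-\tilde\eta_i\tilde S_{ij})\alpha_i\beta_j .
\]
Since every $\eta_i(\lambda_s)$ is positive, this function is not identically zero.
Its zero set therefore has dimension at most $2k-1$. The function is defined at the
values coming from any $W$, because $\alpha S$ and $\alpha\tilde S$ are nonnegative
with row sums less than $1$ when $\lambda>1$. If $\theta$ and $\tilde\theta$ give the
same law of $\tout$ for some $W$, then \eqref{sample} sends $W$ into the product of
these $L$ zero sets. So the set of such $W$ has dimension at most $(2k-1)L$.

Now consider all triples $(\theta,\tilde\theta,W)$ with $\theta\ne\tilde\theta$ and
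$F=\tilde F$. They form a semialgebraic set, since $F=\tilde F$ becomes a finite
system of polynomial equations once denominators are cleared. Its dimension is at
most
\[
6n-6+(2k-1)L<2kL .
\]
Its projection to the space of $W$ is therefore a null set. For $W$ outside this
set, distinct $\theta$ give distinct laws of $\tout$.
\end{proof}

Lemma \ref{multiplex} also applies to graphs with cycles. A finite connected graph
satisfies the {\em two-points condition} with respect to a vertex set $B$ if every
set $U$ of at least two vertices has at least two elements, each of which is the
unique nearest point of $U$ to some vertex of $B$. By a {\em walk} on the graph we
mean a reversible nearest neighbor chain which gives every edge positive
probability and may hold. Theorem 1.5 of \cite{BILL} states the following. Within
the class of graphs satisfying the two-points condition, the graph and the walk are
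determined by the laws of the first passage times from $b$ to $b'$ (first return
times when $b=b'$) for all $b,b'\in B$.

\begin{corollary}\label{cycles}
Consider walks, started at any vertex, on connected graphs with at most $n$ vertices
which satisfy the two-points condition with respect to $B=\{b_1,\dots,b_k\}$. Attach
the tails of Theorem \ref{time}(a) to $B$. At $b_j$, let the chain enter the tail
with probability $1/2$ and otherwise take a step of the walk. Then the values
$\prob^r(\tout=t)$ with $t\le63nk^2$ determine the graph and the transition matrix
of the walk.
\end{corollary}

\begin{proof}
Let $Y$ be the transition matrix of the walk, and let $K$ be the $B\times B$ block
of $(\lambda-Y)^{-1}$. Let $\Pi$ be the coordinate projection onto $B$. Then
$\varepsilon_j=1/2$ and $\lambda-Q=(I-\frac12\Pi)(\lambda-Y+\lambda\Pi)$. So $S$ is
the $B\times B$ block of $(\lambda-Y+\lambda\Pi)^{-1}$, which gives
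$S^{-1}=K^{-1}+\lambda I$. By Lemma \ref{multiplex} the data determine $S$, and
hence $K$. The generating function of the passage time from $b$ to $b'$ is
$K(b,b')/K(b',b')$ if $b\ne b'$, and it is $1-1/(\lambda K(b,b))$ if $b=b'$. The
theorem of \cite{BILL} completes the proof.
\end{proof}

\begin{thebibliography}{BGMSS}

\bibitem[AK]{AK} S. Avdonin and P. Kurasov, {\em Inverse problems for quantum
trees}, Inverse Probl. Imaging {\bf 2} (2008), 1--21.

\bibitem[BILL]{BILL} E. Bl{\aa}sten, H. Isozaki, M. Lassas and J. Lu, {\em Inverse
problems for discrete heat equations and random walks for a class of graphs}, SIAM
J. Discrete Math. {\bf 37} (2023); arXiv:2107.00494.

\bibitem[BCR]{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic
Geometry}, Springer, Berlin, 1998.

\bibitem[BGMSS]{BGMSS} C. Bortner, E. Gross, N. Meshkat, A. Shiu and S. Sullivant,
{\em Identifiability of linear compartmental tree models and a general formula for
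input-output equations}, arXiv:2106.08487.

\bibitem[BP]{BP} O. Boyko and V. Pivovarchik, {\em Inverse problem for Stieltjes
string damped at one end}, Methods Funct. Anal. Topology {\bf 14} (2008), 10--19.

\bibitem[DGM1]{DGM1} V. de la Pe\~na, H. Gzyl and P. McDonald, {\em Hitting time and
inverse problems for Markov chains}, J. Appl. Probab. {\bf 45} (2008), 640--649.

\bibitem[DGM2]{DGM2} V. de la Pe\~na, H. Gzyl and P. McDonald, {\em Inverse problems
for random walks on trees: network tomography}, arXiv:math/0610821.

\bibitem[GS]{GS} F. Gesztesy and B. Simon, {\em $m$-functions and inverse spectral
analysis for finite and semi-infinite Jacobi matrices}, J. Anal. Math. {\bf 73}
(1997), 267--297.

\bibitem[HLO]{HLO} T. Helin, M. Lassas and L. Oksanen, {\em An inverse problem for
the wave equation with one measurement and the pseudorandom source}, Anal. PDE
{\bf 5} (2012), 887--912.

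\bibitem[Hoc]{Hoc} H. Hochstadt, {\em On the construction of a Jacobi matrix from
mixed given data}, Linear Algebra Appl. {\bf 28} (1979), 113--115.

\bibitem[Hol]{Hol} O. Holtz, {\em The inverse eigenvalue problem for symmetric
anti-bidiagonal matrices}, Linear Algebra Appl. {\bf 408} (2005), 268--274.

\bibitem[MT]{MT} J. Michor and G. Teschl, {\em Reconstructing Jacobi matrices from
three spectra}, arXiv:math/0211051.

\bibitem[S]{S} E. D. Sontag, {\em For differential equations with $r$ parameters,
$2r+1$ experiments are enough for identification}, J. Nonlinear Sci. {\bf 12}
(2002), 553--583.

\bibitem[T]{T} W. Touhami, {\em Sticky Walsh diffusions with general spinning
measures}, arXiv:2611.38737.

\end{thebibliography}

\end{document}
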